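# A Short Proof of the Large Deviation Principle for Latin Hypercube Sampling of Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latin Hypercube sampling estimates an integral by stratifying all coordinates at once. Drew and Homem-de-Mello proved that, for a function of one variable or a sum of such functions, the resulting estimator obeys a large deviation principle whose rate is infinite away from the true mean. They assume that each summand has an everywhere finite moment generating function, has finitely many singularities, and is continuous almost everywhere. We derive their theorem from one application of Fatou's lemma followed by Markov's inequality. The assumption on singularities is never used, and Lebesgue's differentiation theorem removes the continuity assumption as well. For integrable functions of one variable, we show that the remaining moment assumption is also necessary.

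## 1 Introduction

Consider the task of estimating $\mu=\int_{[0,1]^d}h(z)\,dz$, for an integrable function $h$, by an average

$$\frac1nS_n=\frac1n\sum_{i=1}^n h(Z_i)$$

over random points of the cube. For independent uniform points and an integrand with finite exponential moments, Cramér's Theorem gives the exponential rate at which the probability of a fixed error decays. With better placed points one may hope for *superexponential* decay, meaning that

$$\lim_{n\to\infty}\frac1n\log\mathbb P\left(\left|\frac1nS_n-\mu\right|\ge\delta\right)=-\infty\qquad\text{for every }\delta>0. \tag{1}$$

A natural candidate is the *Latin Hypercube sampling* (LHS) of McKay, Beckman, and Conover (1979). Stein (1987) shows that LHS asymptotically removes the contribution of the additive part of $h$ to the variance. When $d=1$ the estimator is a random Riemann sum, and the almost sure convergence of such sums is studied by Kieffer and Stanojević (1982) and Pruss (1996).

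The work closest to ours is Drew and Homem-de-Mello (2012), abbreviated DH below; see also Drew and Homem-de-Mello (2005). Their main results, Theorems 1 and 2 of DH, establish (1) in the form of a large deviation principle when $h$ is one-dimensional or is a sum of one-dimensional functions. Each summand must have all exponential moments, finitely many singularities, and a null set of discontinuities.

The main step in DH is to find the limit of the scaled log-moment generating function of $S_n$. They cut out a neighborhood of each singularity, form a Riemann sum on the rest of the interval, correct for the strata that straddle the cuts, and bound seven error terms. The Gärtner-Ellis Theorem then gives the conclusion. We are not aware of a later simplification.

Our proof needs none of these steps. The scaled log-moment generating function equals $\int\log f_n$, where $f_n$ is obtained by averaging $f=e^{\theta h}$ over each stratum. The function $f_n-\log f_n$ is nonnegative and $\int f_n$ does not depend on $n$, so Fatou's lemma applies on the whole interval at once. Markov's inequality then gives (1). Under the hypotheses of DH, this is the entire argument. With Lebesgue's differentiation theorem it covers every measurable function of one variable that has all exponential moments.

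The ingredients have earlier sources. The factorization over strata is Lemma 2 of DH, and the inequality $\log x\le x$ appears in their Lemma 3, which controls the strata near a singularity. Applying Fatou's lemma after subtracting from a varying majorant is the classical device behind generalized dominated convergence (Pratt 1960). The limit $\int\log f_n\to\int\log f$ is also an instance of the familiar approximation of relative entropy by finite partitions (see Gray 1990). Our contribution is to observe that this device proves the theorem outright. No result of DH is assumed.

Section 2 fixes notation and collects the elementary facts we use. Section 3 proves the one-dimensional theorem and its converse. Section 4 treats separable functions and bounded residuals. Section 5 gives two examples, and Section 6 concludes.

## 2 Background

### 2.1 Large Deviations

The sequence $S_n/n$ satisfies a *large deviation principle* (LDP) with a lower semi-continuous rate function $I:\mathbb R\to[0,\infty]$ if, for all closed $F$ and all open $G$,

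$$\limsup_{n\to\infty}\frac1n\log\mathbb P(S_n/n\in F)\le-\inf_F I,\qquad \liminf_{n\to\infty}\frac1n\log\mathbb P(S_n/n\in G)\ge-\inf_G I.$$

The rate function is *good* if its level sets are compact. We need only

$$I_\mu(x):=\begin{cases}0,&x=\mu,\\ \infty,&x\ne\mu,\end{cases}$$

which is good because its only nonempty level set is $\{\mu\}$.

The LDP with rate $I_\mu$ is a restatement of (1). Indeed, suppose (1) holds. A closed set that omits $\mu$ lies at positive distance from it, so its probability decays superexponentially. An open set that contains $\mu$ has probability tending to one. For the other closed and open sets the required bounds are $0$ and $-\infty$, respectively, and hold trivially. Conversely, the upper bound for $F=\{x:|x-\mu|\ge\delta\}$ is (1).

Set

$$\phi_n(\theta):=\frac1n\log\mathbb E\left[e^{\theta S_n}\right].$$

The following is the usual Chernoff argument.

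**Lemma 1** *If $\limsup_n\phi_n(\theta)\le\theta\mu$ for every $\theta\in\mathbb R$, then (1) holds.*

*Proof.* For $t>0$ and either choice of sign, Markov's inequality applied to $e^{\pm tS_n}$ gives

$$\frac1n\log\mathbb P\big(\pm(S_n/n-\mu)\ge\delta\big)\le\phi_n(\pm t)\mp t\mu-t\delta. \tag{2}$$

The upper limit of the left-hand side is therefore at most $-t\delta$. Let $t\to\infty$ and add the two tail probabilities. $\square$

### 2.2 Latin Hypercube Sampling

For a given $n$, the *strata* are the intervals $J_i=[\frac{i-1}n,\frac in)$, $i=1,\dots,n$. For each coordinate $j=1,\dots,d$, draw a point $V_i^j$ uniformly from each $J_i$, and draw a uniform permutation $\pi^j$ of $\{1,\dots,n\}$. All these draws are independent. The Latin Hypercube sample is

$$Z_i=\left(V^1_{\pi^1(i)},\dots,V^d_{\pi^d(i)}\right),\qquad i=1,\dots,n.$$

From now on $S_n$ is built from this sample. Each $Z_i$ is uniform on the cube, so $\mathbb E[S_n]=n\mu$.

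### 2.3 Calculus Results

We use Fatou's lemma in the following form: if the measurable functions $u_n\ge0$ converge to $u$ almost everywhere, then $\int u\le\liminf_n\int u_n$. Integrals without limits are over $[0,1]$.

For an integrable $f:[0,1]\to\mathbb R$, let $f_n$ be the step function equal to $n\int_{J_i}f$ on $J_i$. Then

$$\int f_n=\int f\qquad\text{and}\qquad f_n\to f\ \text{ almost everywhere}. \tag{3}$$

The first assertion is immediate. For the second, note that for $z\in[0,1)$,

$$|f_n(z)-f(z)|\le n\int_{\{w\in[0,1]\,:\,|w-z|\le1/n\}}|f(w)-f(z)|\,dw.$$

The right-hand side tends to zero whenever $f$ is continuous at $z$. This proves (3) for almost everywhere continuous $f$, which is all that the theorems of DH require. For arbitrary integrable $f$, the assertion that the right-hand side tends to zero for almost every $z$ is Lebesgue's differentiation theorem (Rudin 1987, Theorem 7.7).

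## 3 The One-Dimensional Case

Let $d=1$ and drop the superscript $j$. The permutation only reorders the terms of $S_n$, so

$$S_n=\sum_{i=1}^nh(V_i),$$

where the $V_i$ are independent and $V_i$ is uniform on $J_i$. We impose one condition on the integrand.

**Assumption 1** *The function $h:[0,1]\to\mathbb R$ is Lebesgue measurable, and $\int e^{\theta h}<\infty$ for every $\theta\in\mathbb R$.*

This is part (b) of the three-part Assumption 1 in DH. It implies that $h$ is integrable, since $|h|\le e^h+e^{-h}$.

The next proposition is the heart of the proof.

**Proposition 1** *Let $h:[0,1]\to\mathbb R$ be integrable with integral $\mu$, and let $\theta\in\mathbb R$ satisfy $\int e^{\theta h}<\infty$. Then $\limsup_n\phi_n(\theta)\le\theta\mu$.*

*Proof.* Put $f=e^{\theta h}>0$. By independence,

$$\phi_n(\theta)=\frac1n\sum_{i=1}^n\log\left(n\int_{J_i}f\right)=\int\log f_n. \tag{4}$$

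The functions $f_n-\log f_n$ are nonnegative. By (3) and (4), they converge almost everywhere to $f-\theta h$ and have integrals $\int f-\phi_n(\theta)$. Fatou's lemma gives

$$\int f-\theta\mu\ \le\ \int f-\limsup_{n\to\infty}\phi_n(\theta).$$

Cancel the finite quantity $\int f$. $\square$

We can now state the main result, which contains Theorem 1 of DH.

**Theorem 1** *Let $h$ satisfy Assumption 1 and let $\mu=\int h$. Then the LHS estimator $S_n/n$ satisfies a large deviation principle with good rate function $I_\mu$.*

*Proof.* Proposition 1 applies to every $\theta$, so Lemma 1 gives (1), which is the stated LDP. $\square$

Two other results of DH follow from Jensen's inequality. First, $\phi_n(\theta)\ge\theta\mu$, so in fact $\phi_n(\theta)\to\theta\mu$ (their Proposition 2). Second, (3) and (4) give, for every $n$,

$$\phi_n(\theta)\le\log\int f_n=\log\int e^{\theta h}. \tag{5}$$

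The right-hand side is the value of $\phi_n(\theta)$ under independent sampling. Hence the Chernoff exponent $\sup_\theta[\theta x-\phi_n(\theta)]$ is at least as large for LHS as for Monte Carlo (their Proposition 3).

Assumption 1 cannot be weakened, as a standard symmetrization argument shows. This converse is not used elsewhere in the paper.

**Proposition 2** *Let $h:[0,1]\to\mathbb R$ be integrable with integral $\mu$. If the LHS estimator satisfies (1), then $h$ satisfies Assumption 1.*

*Proof.* Put $A=\int|h|$, $c=2A+3$ and $p_n=\mathbb P(|S_n/n-\mu|\ge1)$. Fix $i$, and let $V_i'$ be a further independent uniform point of $J_i$. Replacing $V_i$ by $V_i'$ preserves the law of $S_n$. If it changes the sum by at least $2n$, then one of the two sums differs from $n\mu$ by at least $n$. Thus

$$\mathbb P\big(|h(V_i)-h(V_i')|\ge2n\big)\le2p_n.$$

Since $\mathbb E|h(V_i')|\le nA$, the event $|h(V_i')|<(2A+1)n$ has probability at least $1/2$. It is independent of $V_i$, so $\mathbb P(|h(V_i)|\ge cn)\le4p_n$. Averaging over $i$ shows that the set $\{|h|\ge cn\}$ has Lebesgue measure at most $4p_n$. For every $t>0$ we obtain

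$$\int e^{t|h|}\le e^{tc}+4\sum_{n\ge1}e^{tc(n+1)}p_n,$$

and the series converges by (1). $\square$

## 4 The Multi-Dimensional Case

Now let $h:[0,1]^d\to\mathbb R$, with integral $\mu$.

### 4.1 Case 1: The Separable Function Case

Call $h$ *separable* if $h(z)=h^1(z^1)+\dots+h^d(z^d)$ for almost every $z$. The following contains Theorem 2 of DH.

**Theorem 2** *Let $h$ be separable, with every $h^j$ satisfying Assumption 1. Then the LHS estimator $S_n/n$ satisfies a large deviation principle with good rate function $I_\mu$.*

*Proof.* Each $Z_i$ is uniform, so it almost surely avoids the exceptional null set. The permutations again only reorder terms, and hence

$$S_n=\sum_{j=1}^d\sum_{i=1}^nh^j(V_i^j)\qquad\text{almost surely}.$$

The $d$ inner sums are independent. Therefore $\phi_n=\sum_j\phi_n^j$, where $\phi_n^j$ is the function (4) for $h^j$. By Proposition 1, $\limsup_n\phi_n(\theta)\le\theta\sum_j\int h^j=\theta\mu$ for every $\theta$. Apply Lemma 1. $\square$

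Summing (5) over $j$ also extends the finite-sample comparison with Monte Carlo to this setting (Proposition 4 of DH).

### 4.2 Case 2: The Bounded Residual Case

Proposition 5 of DH follows by comparing the estimators directly.

**Proposition 3** *Let $h=g+r$, where $g$ satisfies the hypotheses of Theorem 2 and $r$ is measurable, has integral zero, and obeys $-m\le r\le M$ for constants $m,M\ge0$. If $a<\mu-m$ and $b>\mu+M$, then*

$$\lim_{n\to\infty}\frac1n\log\mathbb P(S_n/n\le a)=\lim_{n\to\infty}\frac1n\log\mathbb P(S_n/n\ge b)=-\infty.$$

*Proof.* Let $T_n=\sum_i g(Z_i)$. The event $S_n/n\le a$ forces $T_n/n\le a+m<\mu$, and the event $S_n/n\ge b$ forces $T_n/n\ge b-M>\mu$. Since $g$ has integral $\mu$, Theorem 2 gives both limits. $\square$

## 5 Examples

The two examples below lie on opposite sides of Assumption 1.

**Example 1:** Let $q_1,q_2,\dots$ enumerate the rationals in $[0,1]$, and set

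$$h(z)=\sum_{k\ge1}2^{-k}\sqrt{\log\frac1{|z-q_k|}}.$$

For $\theta>0$, convexity of the exponential gives

$$\int e^{\theta h}\le2\int_0^\infty e^{\theta\sqrt s-s}\,ds<\infty.$$

In particular the series is finite almost everywhere, and we set $h=0$ where it is infinite. Since $h\ge0$, Assumption 1 holds and Theorem 1 applies. This function is unbounded on every interval and nowhere continuous, so it violates both regularity conditions of DH.

**Example 2:** Let $h(z)=\log(1/\sqrt z)$ for $z>0$, so that $\mu=1/2$. DH study this function numerically. Here $\int e^{\theta h}$ is finite exactly when $\theta<2$, so Assumption 1 fails. Proposition 1 still applies for $\theta<2$, and we claim that for every $\delta>0$,

$$\lim_{n\to\infty}\frac1n\log\mathbb P\left(S_n/n\ge\tfrac12+\delta\right)=-2\delta.$$

The upper bound follows from (2) on taking upper limits and then letting $t\uparrow2$. For the lower bound, put $a_n=\log(n^n/n!)$, so that $a_n\le n$ and $a_n/n\to1$. Because $V_i\le i/n$, we have

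$$2S_n\ge a_n+\log\frac1{nV_1}.$$

The last term is a standard exponential random variable. The probability in question is therefore at least $\exp(a_n-n(1+2\delta))$, which proves the claim.

## 6 Conclusions

The large deviation principle of Drew and Homem-de-Mello rests on two properties of averaging over strata: it preserves integrals, and it converges almost everywhere as the strata shrink. Fatou's lemma and Markov's inequality turn these into superexponential decay for one-dimensional and separable integrands with all exponential moments. No continuity or control of singularities is needed, and for integrable functions of one variable the moment condition is necessary as well as sufficient.

For nonseparable integrands the permutations no longer drop out of $S_n$. We have not addressed a general LDP in that setting, nor the separate finite-sample comparison that DH obtain for monotone integrands through negative dependence.
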